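\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bff}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\Ker}{Ker}

\title{Zero optimality gap in minimum compliance design of frames and shells by an elementary reweighting argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy bounds the minimum compliance of a frame or shell from below, and its first-order moments define a design that bounds it from above. Tyburec, Zeman, Kru\v z\'ik and Henrion stated that the gap between these bounds tends to zero whenever the minimizer is unique. This note gives a short, self-contained convergence proof. It uses compactness and one derivative, and needs no Positivstellensatz, duality or representing measure. The proof yields the zero-gap statement for all fixed loads, and for self-weight whenever the optimal structure can carry the weight of every candidate element. Some such condition is unavoidable: we exhibit a four-element frame with self-weight for which the unrestricted statement is false. After a projection step is added to the construction of the upper bound, the gap tends to zero under the original hypotheses alone.
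\end{abstract}

\noindent\textbf{Keywords} topology optimization, frames, shells, self-weight, polynomial optimization, global optimality

\section{Introduction}

The search for optimal structural layouts goes back to \citet{Michell}, and the ground structures of \citet{Dorn} made it a finite-dimensional problem. For trusses, compliance minimization is convex. For frames and shells it is not, because bending stiffness grows with the square or cube of the design variables.

\citet{TZKH} treated this non-convex problem by the hierarchy of \citet{Lasserre}. They showed that the first-order moments of each relaxation give a feasible design. Their main result, Theorem~4, states that the resulting optimality gap vanishes in the limit if the minimizer is unique.\footnote{Numbering refers to the arXiv text. That paper is called \emph{the source} below.} The argument passes to the convex hull of the feasible set by means of the convergence theorem of \citet{HL}. That theorem rests on the matrix version \citep{SH} of the Positivstellensatz of \citet{Putinar}. The later results on weight minimization \citep{TKK,TKHZ} build on the same theorem.

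Several proofs of these underlying results are known. \citet{Schweighofer} gave a constructive one for scalar constraints, including the convergence of first-order moments to a unique minimizer. Closest to the present note is the method of \citet{BSS}, see also \citet{Cimpric}, which shows that extreme positive functionals are multiplicative. It uses the Krein--Milman theorem and polynomial approximations of the square root.

\subsection{Motivation}\label{sec:motivation}

Besides depending on substantial theory, the argument of the source omits a step. It concerns the convergence of \emph{designs}, whereas the gap involves their \emph{compliances}, and compliance can be discontinuous.

Take a horizontal cantilever made of one Euler--Bernoulli element with unit length and Young modulus, area $a$, moment of inertia $a^2/12$ and weight $2a$. Its tip carries the consistent load $(a,-a/6)$, and the tip deflection and rotation are $(3/a,4/a)$. The compliance is thus $7/3$ for all $a>0$, but $0$ for $a=0$. This is a discrete form of the parasitic effect described by \citet{BD}.

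\subsection{Aims and novelty}

We replace the Positivstellensatz and the convex-hull argument by one observation (Lemma~\ref{lem:lex}). An admissible functional stays admissible when it is reweighted by $(1+tq)^2$. At a minimizer, the derivative in $t$ must vanish, and this forces the functional to be a point evaluation. The aim of proving multiplicativity is taken from the method of \citet{BSS}. Reweighting by squares is a known rounding tool \citep{BKS}, and the differentiation is the usual one for a Rayleigh quotient. What is added here is their combination with lexicographic minimization, which makes extreme points and square roots unnecessary.

The outcome relates to Theorem~4 of the source as follows.
\begin{itemize}
\item Convergence of the lower bounds and of the designs is proved in full generality.
\item The zero-gap statement is proved unchanged under condition \eqref{eq:carry}, which is automatic for fixed loads and for non-singular optimal stiffness matrices.
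\item With no condition at all, that statement cannot be proved, because it is false. It becomes true in full generality once the recovered design is projected.
\end{itemize}

Section~\ref{sec:hierarchy} proves convergence of the hierarchy, and Section~\ref{sec:method} derives the main result, Theorem~\ref{th:main}. These two sections contain the whole proof and invoke none of the works cited. Section~\ref{sec:example} and Appendix~\ref{app} serve only to establish the counterexample.

\section{Moment-sum-of-squares hierarchy}\label{sec:hierarchy}

Let $F$ be a polynomial in $\bx\in\mathbb R^n$, and let $\mathcal G$ be a finite family of symmetric polynomial matrices that includes the scalar $1$. Consider
\begin{equation}\label{eq:pop}
F^*=\min_{\bx\in\mathcal K}F(\bx),\qquad
\mathcal K=\{\bx:\bG(\bx)\succeq0\ \text{ for all }\bG\in\mathcal G\}.
\end{equation}

\begin{assumption}\label{ass}
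The set $\mathcal K$ is non-empty, and $\mathcal G$ contains either $1-x_i^2$ for all $i$, or $1-x_i^4$ for all $i$.
\end{assumption}

Let $2r$ be at least the degree of $F$ and of every $\bG$. Denote by $\cL_r$ the set of linear functionals $L$ on polynomials of degree at most $2r$ such that
\begin{equation}\label{eq:L}
L(1)=1,\qquad L(\bv\T\bG\bv)\ge0
\end{equation}
for all $\bG\in\mathcal G$ and all polynomial vectors $\bv$ with $2\deg\bv+\deg\bG\le2r$. The values of $L$ on monomials are the moments, and \eqref{eq:L} expresses positive semidefiniteness of the moment and localizing matrices. The $r$-th relaxation is
\begin{equation}\label{eq:relax}
F^{(r)}=\min_{L\in\cL_r}L(F).
\end{equation}
Define $\cL_\infty$ in the same way, without degree bounds. All these sets contain the evaluations at points of $\mathcal K$, and $F^{(r)}\le F^{(r+1)}\le F^*$. The choice $\bG=1$ gives the Cauchy--Schwarz inequality
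\begin{equation}\label{eq:cs}
L(pq)^2\le L(p^2)L(q^2),\qquad \deg p,\ \deg q\le r.
\end{equation}

We start with a standard bound.

\begin{lemma}\label{lem:bound}
All moments of any $L\in\cL_r$, $r\le\infty$, lie in $[-1,1]$.
\end{lemma}
\begin{proof}
By \eqref{eq:cs}, it suffices to show $L(\mu^2)\le1$ for monomials $\mu$ of degree at most $r$. This follows by induction on the degree. Indeed, the quadratic constraints give $L(x_i^2p^2)\le L(p^2)$ for $\deg p\le r-1$. The quartic ones give $L(y^2z^2p^2)\le L(p^2)$ for $y,z\in\{1,x_1,\dots,x_n\}$ and $\deg p\le r-2$, because
\[
2(1-y^2z^2)=(1-y^4)+(1-z^4)+(y^2-z^2)^2.\qedhere
\]
\end{proof}

By the diagonal argument, each $\cL_r$, $r\le\infty$, is compact under moment-wise convergence, so the minimum in \eqref{eq:relax} is attained. Likewise, any sequence $L_r\in\cL_r$ with $r\to\infty$ has a subsequence that converges to a member of $\cL_\infty$.

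The next lemma is the core of the proof.

\begin{lemma}\label{lem:lex}
For any polynomials $h_1,\dots,h_k$, the lexicographic minimum of $(L(h_1),\dots,L(h_k))$ over $\cL_\infty$ is attained by the evaluation at a point of $\mathcal K$.
\end{lemma}
\begin{proof}
Append $x_1,\dots,x_n$ to the list. By compactness, the longer list has a lexicographic minimizer $L$. We show by induction along this list that
\begin{equation}\label{eq:mult}
L(h_iq)=L(h_i)L(q)\quad\text{for every polynomial }q.
\end{equation}
Put $p=1+tq$. For $t$ near $0$ we have $L(p^2)>0$, and the functional
\[
L_t(g)=L(p^2g)/L(p^2)
\]
belongs to $\cL_\infty$, since $p^2\,\bv\T\bG\bv=(p\bv)\T\bG(p\bv)$. By the induction hypothesis, $L_t(h_j)=L(h_j)$ for $j<i$. Hence $L_t(h_i)$ is smallest at $t=0$, and
\[
0=\frac{\mathrm d}{\mathrm dt}L_t(h_i)\Big|_{t=0}=2\bigl[L(h_iq)-L(h_i)L(q)\bigr].
\]
This proves \eqref{eq:mult}. Applied to $x_1,\dots,x_n$, it shows that $L$ is the evaluation at $\bz=L(\bx)$. Constant vectors $\bv$ in \eqref{eq:L} then give $\bz\in\mathcal K$.
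\end{proof}

The known convergence theorem \citep{Lasserre,Schweighofer,HL} now takes a few lines.

\begin{theorem}\label{th:conv}
Under Assumption~\ref{ass}, $F^{(r)}\uparrow F^*$. If \eqref{eq:pop} has a unique minimizer $\bx^*$, then $L_r(\bx)\to\bx^*$ for any optimal solutions $L_r$ of \eqref{eq:relax}.
\end{theorem}
\begin{proof}
Let $L\in\cL_\infty$ be any subsequential limit of $(L_r)$, and let $h$ be a polynomial. Lemma~\ref{lem:lex} for the list $(F,h)$ gives $\bz\in\mathcal K$ with
\[
F^*\le F(\bz)\le L(F)=\lim_r F^{(r)}\le F^*.
\]
Equality holds throughout. So $\bz$ is a minimizer, and the lexicographic order gives $h(\bz)\le L(h)$. If the minimizer is unique, the choices $h=\pm x_i$ yield $L(\bx)=\bx^*$.
\end{proof}

\section{Methodology}\label{sec:method}

We use the model of the source. There are $n_{\mathrm e}$ elements with lengths $\ell_i>0$, a volume bound $\overline V>0$, and load cases $j$ with weights $\omega_j>0$. The areas range over $\cA=\{\ba\ge\mathbf0:\bm\ell\T\ba\le\overline V\}$. The stiffness matrices and loads are
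\begin{equation}\label{eq:model}
\bK_j(\ba)=\bK_{j,0}+\sum_{i=1}^{n_{\mathrm e}}\sum_{k=1}^3\bK_{j,i}^{(k)}a_i^k,
\qquad
\bff_j(\ba)=\bff_{j,0}+\sum_{i=1}^{n_{\mathrm e}}\bff_{j,i}a_i.
\end{equation}
All coefficient matrices are positive semidefinite, and $\bK_j(\ba)\succ0$ for $\ba>\mathbf0$. For $\ba\ge\mathbf0$, the kernel of $\bK_j(\ba)$ is therefore the common kernel of $\bK_{j,0}$ and of those $\bK_{j,i}^{(k)}$ with $a_i>0$. In particular, its kernel and image depend only on the support of $\ba$.

The task is to minimize $C=\sum_j\omega_jC_j$ over $\cA$, where
\begin{equation}\label{eq:C}
C_j(\ba)=\sup_{\bu}\bigl[2\bff_j(\ba)\T\bu-\bu\T\bK_j(\ba)\bu\bigr]
\end{equation}
is the compliance. It equals $\bff_j(\ba)\T\bK_j(\ba)^\dagger\bff_j(\ba)$ if $\bff_j(\ba)\in\Img\bK_j(\ba)$, that is, if an equilibrium exists, and $+\infty$ otherwise. Here $\dagger$ denotes the pseudo-inverse.

\subsection{Semidefinite programming formulation}

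Let $\overline c>0$ be an upper bound on $\min_\cA C$, by default the compliance of the uniform design of volume $\overline V$. Collect the scaled variables $2\ell_ia_i/\overline V-1$ and $2\omega_jc_j/\overline c-1$, in this order, in a vector $\bx$. The program to be relaxed is\footnote{We take the bound on $\bm\omega\T\bc$ from (22d) of the source. The scaled form printed there as (25d) agrees with it for a single load case of unit weight, but not in general.}
\begin{subequations}\label{eq:sdp}
\begin{align}
\min_{\ba,\bc}\quad&\bm\omega\T\bc\\
\text{s.t.}\quad&\begin{pmatrix}c_j&-\bff_j(\ba)\T\\-\bff_j(\ba)&\bK_j(\ba)\end{pmatrix}\succeq0\quad\text{for all }j,\label{eq:pmi}\\
&\overline V-\bm\ell\T\ba\ge0,\qquad\overline c-\bm\omega\T\bc\ge0,\qquad1-x_i^d\ge0\quad\text{for all }i,
\end{align}
\end{subequations}
with $d=4$ if cubic terms occur in \eqref{eq:model}, and $d=2$ otherwise. Testing \eqref{eq:pmi} with the vectors $(1,\bu)$ shows that it means $c_j\ge C_j(\ba)$. Thus Assumption~\ref{ass} holds, and the minimizers of \eqref{eq:sdp} are the minimizers $\ba^*$ of $C$ on $\cA$, completed by $c_j^*=C_j(\ba^*)$.

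\subsection{Feasible upper bounds}\label{sec:ub}

Fix optimal solutions $L_r$ of the relaxations of \eqref{eq:sdp}, and put $\tilde\ba^{(r)}=L_r(\ba)$. The following result is Theorem~2 of the source, and the proof condenses the one given there.

\begin{theorem}\label{th:feas}
For every $r$, we have $\tilde\ba^{(r)}\in\cA$ and $C(\tilde\ba^{(r)})<\infty$.
\end{theorem}
\begin{proof}
We drop the index $r$. Lemma~\ref{lem:bound} gives $\tilde\ba\ge\mathbf0$, and \eqref{eq:L} gives the volume bound. If $\tilde a_i=0$, then $L((1+x_i)^2)=L(x_i^2)-1\le0$. Hence $L(a_i^2)=0$, and also $L(a_i^3)=0$ by \eqref{eq:cs} if cubic terms occur. Every $\bu\in\Ker\bK_j(\tilde\ba)$ therefore satisfies $L(\bu\T\bK_j\bu)=0$. Testing \eqref{eq:pmi} with $\bv=(1,t\bu)$ gives $L(c_j)\ge2t\,\bff_j(\tilde\ba)\T\bu$ for all real $t$. So $\bff_j(\tilde\ba)$ is orthogonal to $\Ker\bK_j(\tilde\ba)$, and lies in $\Img\bK_j(\tilde\ba)$.
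\end{proof}

To cover arbitrary self-weight, we also define a second design, which may discard thin elements. For $k=0,\dots,n_{\mathrm e}$, let $\bm\chi_k$ be the indicator vector of the $k$ largest entries of $\tilde\ba^{(r)}$, with ties broken arbitrarily. Consider the polytopes
\[
\mathcal P_k=\{\ba\in\cA:\ \operatorname{supp}\ba\subseteq\operatorname{supp}\bm\chi_k,\ \ \bff_j(\ba)\in\Img\bK_j(\bm\chi_k)\text{ for all }j\}.
\]
Let $\check\ba^{(r)}$ minimize $C$ among $\tilde\ba^{(r)}$ and its Euclidean projections onto the non-empty $\mathcal P_k$. Finding it takes at most $n_{\mathrm e}+1$ convex quadratic programs. By construction,
\begin{equation}\label{eq:sandwich}
F^{(r)}\le\min_\cA C\le C(\check\ba^{(r)})\le C(\tilde\ba^{(r)})<\infty .
\end{equation}
Either design is thus globally $\varepsilon$-optimal as soon as its compliance is within $\varepsilon$ of $F^{(r)}$.

\subsection{Zero optimality gap}

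It remains to pass from designs to compliances.

\begin{lemma}\label{lem:usc}
Let $\ba^{(r)}\to\ba$ in $\cA$, and let $\bff_j(\ba^{(r)})\in\Img\bK_j(\ba)$ for all $j$ and $r$. Then $\limsup_rC(\ba^{(r)})\le C(\ba)$.
\end{lemma}
\begin{proof}
Fix $\gamma\in(0,1)$. For large $r$ we have $\ba^{(r)}\ge\gamma\ba$, and so $\bK_j(\ba^{(r)})\succeq\gamma^3\bK_j(\ba)$. By \eqref{eq:C},
\[
C_j(\ba^{(r)})\le\gamma^{-3}\,\bff_j(\ba^{(r)})\T\bK_j(\ba)^\dagger\bff_j(\ba^{(r)})\longrightarrow\gamma^{-3}C_j(\ba).
\]
Now let $\gamma\to1$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that \eqref{eq:sdp} has a unique minimizer $(\ba^*,\bc^*)$. Then, as $r\to\infty$:
\begin{enumerate}
\item[(i)] $\tilde\ba^{(r)}\to\ba^*$ and $F^{(r)}\uparrow C(\ba^*)$.
\item[(ii)] $C(\tilde\ba^{(r)})-F^{(r)}\to0$, provided that
\begin{equation}\label{eq:carry}
\bff_{j,i}\in\Img\bK_j(\ba^*)\quad\text{for all $j$ and all }i\ge1.
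\end{equation}
\item[(iii)] $C(\check\ba^{(r)})-F^{(r)}\to0$, with no further hypothesis.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{th:conv}.

For (ii), note that $\bff_j(\ba^*)\in\Img\bK_j(\ba^*)$. By \eqref{eq:carry}, this image then contains $\bff_j(\ba)$ for every $\ba$. Apply Lemma~\ref{lem:usc} to $\tilde\ba^{(r)}$, and use (i) and \eqref{eq:sandwich}.

For (iii), let $k$ be the number of positive entries of $\ba^*$. For large $r$, the vectors $\bm\chi_k$ and $\ba^*$ have the same support by (i). Hence $\Img\bK_j(\bm\chi_k)=\Img\bK_j(\ba^*)$ and $\ba^*\in\mathcal P_k$. The projection of $\tilde\ba^{(r)}$ onto $\mathcal P_k$ is then within $2\|\tilde\ba^{(r)}-\ba^*\|_2$ of $\ba^*$. Apply Lemma~\ref{lem:usc} to these projections, and conclude as before.
\end{proof}

The conclusion of (ii) is exactly that of Theorem~4 of the source. Condition \eqref{eq:carry} holds for all fixed loads, however many elements vanish, since then $\bff_{j,i}=\mathbf0$. It also holds whenever all $\bK_j(\ba^*)$ are non-singular, as in the self-weight example of the source.

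\subsection{Shell structures}

For shells, read $a_i$ as the thickness and $\ell_i$ as the surface area of an element. The stiffness has the form \eqref{eq:model} with $\bK_{j,i}^{(2)}=\mathbf0$, so Theorems~\ref{th:feas} and~\ref{th:main} apply as they stand.

\section{Sample problem: a unique optimum with a persistent gap}\label{sec:example}

We now show that \eqref{eq:carry} cannot be deleted from Theorem~\ref{th:main}(ii). The discontinuity of Section~\ref{sec:motivation} is not enough for this, since the relaxations might return an area of exactly zero. We need a frame for which they do not.

Place nodes $0,1,2,3$ on a vertical line, from the bottom up. For $i\le3$, element $i$ joins nodes $i-1$ and $i$, in parallel with a fixed weightless member of unit area. A horizontal element $4$ joins node $3$ to a pinned support. Lengths, stiffnesses and the weights of elements $1$--$4$ are as in Section~\ref{sec:motivation}. The rotations of nodes $0$--$3$ and the horizontal displacements of nodes $1$--$3$ are blocked. The single load case consists of self-weight, a horizontal force $2$ at node $0$, and upward forces $\delta\in(0,1)$ at nodes $2$ and $3$. We take $\omega_1=\overline V=1$ and the default $\overline c$.

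Let $u$ be the sway of node $0$, let $w_i$ be the downward displacements, and let $\theta$ be the slope at the pin. Element $4$ contributes $a_4^2(w_3^2+w_3\theta+\theta^2/3)$ to $\bu\T\bK\bu$, and $a_4(w_3-\theta/6)$ to $\bff\T\bu$. A constant change of displacement coordinates does not affect \eqref{eq:L}. In the coordinates
\[
(u,\ w_0-w_1,\ w_1-w_2,\ w_2-w_3,\ w_3/2,\ -\theta/6-w_3/4),
\]
and with $s=a_1+a_2+a_3-\delta$, we obtain
\begin{align*}
\bK(\ba)&=\operatorname{diag}\bigl(1+a_1^2,\ 1+a_1,\ 1+a_2,\ 1+a_3,\ a_4^2,\ 12a_4^2\bigr),\\
\bff(\ba)&=\bigl(2,\ a_1,\ 2a_1+a_2,\ a_1+a_2+s,\ 4s+\tfrac52a_4,\ a_4\bigr)\T.
\end{align*}
The first four coordinates contribute the compliance
\[
H=\frac4{1+a_1^2}+\frac{a_1^2}{1+a_1}+\frac{(2a_1+a_2)^2}{1+a_2}+\frac{(a_1+a_2+s)^2}{1+a_3}.
\]
On $\cA$, the first term is at least $4-4a_1^2$, and the third is at least $4a_1^2+a_2^2/(1+a_2)$. Thus $H\ge4$, with equality only at $(a_1,a_2,a_3)=(0,0,\delta)$. The sixth coordinate shows that
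\begin{equation}\label{eq:jump}
C(\ba)\ge4+\tfrac1{12}\quad\text{for all }\ba\in\cA\text{ with }a_4>0.
\end{equation}
Hence $\ba^*=(0,0,\delta,0)$ is the unique minimizer, and $C(\ba^*)=4$.

The following two estimates are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:rates}
There is a constant $B>1$ such that, for every sufficiently small $\delta$ and all $r\ge r_0(\delta)$:
\begin{enumerate}
\item[(a)] $4-F^{(r)}\ge B^{-r}$.
\item[(b)] If some optimal $L\in\cL_r$ has $L(a_4)=0$, then $F^{(r+1)}-F^{(r)}\le(B\delta^{1/5})^r$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:counter}
For every sufficiently small $\delta$, there are infinitely many $r$ for which every optimal solution of the $r$-th relaxation satisfies $C(\tilde\ba^{(r)})-F^{(r)}\ge1/12$.
\end{theorem}
\begin{proof}
Let $B\delta^{1/5}\le1/(2B)$. If the claim fails, then by \eqref{eq:jump} the hypothesis of (b) holds for all large $r$. Since $F^{(r)}\to4$ by Theorem~\ref{th:conv}, summing (b) gives $4-F^{(r)}\le2(2B)^{-r}$ for large $r$. This contradicts (a).
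\end{proof}

\section{Conclusions}

Convergence of the optimality gap follows from three elementary facts: moments are bounded, a lexicographically minimal functional is a point evaluation, and stiffness is monotone in the design variables. For fixed loads, and more generally under \eqref{eq:carry}, these facts prove the theorem of \citet{TZKH} as stated.

For general self-weight, the first-order moments still converge to the optimal design, but they can retain thin elements that keep the gap open. The projection of Section~\ref{sec:ub} removes this obstruction. The counterexample depends on a degenerate optimum and does not affect the $\varepsilon$-optimality certificates of the source. We do not claim that \eqref{eq:carry} is necessary in any individual problem.

\appendix
\section{Estimates for the sample problem}\label{app}

We work in the variables $(\ba,c)$. Up to positive factors, $\mathcal G$ consists of the matrix in \eqref{eq:pmi} and the polynomials
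\[
1,\qquad1-\textstyle\sum_ia_i,\qquad\overline c-c,\qquad c(\overline c-c),\qquad a_i(1-a_i).
\]
Let $\|\bv\|$ be the sum of the absolute values of all coefficients of $\bv$. Write $X\lesssim Y$ if $X\le B^rY$ for some constant $B$ independent of $r$, of $\bv$ and of the small parameters $\delta$ and $t$.

The first step repairs functionals that are almost admissible.

\begin{lemma}\label{lem:repair}
Let $\eta\ge0$, and let $\Lambda$ be linear on polynomials of degree at most $2r$. Suppose that $\Lambda(1)=1$ and $\Lambda(\bv\T\bG\bv)\ge-\eta\|\bv\|^2$ for all $\bG,\bv$ as in \eqref{eq:L}. Then $F^{(r)}-\Lambda(c)\lesssim\eta$.
\end{lemma}
\begin{proof}
At $\delta=0$ we have $215<\overline c<216$, and all constraints are strict at $\ba=(0.1,0.1,0.1,0.5)$, $c=100$. So there are a cube $Q$ and $\kappa>0$ such that every $\bG\succeq\kappa\mathbf I$ on $Q$, for all small $\delta$. Let $M$ denote the average over $Q$. Expand $\bv$ in the orthonormal products of Legendre polynomials on $Q$. At most $(r+1)^5$ of these occur, and each has $\|\cdot\|\lesssim1$ by the three-term recurrence. Therefore
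\[
\|\bv\|^2\lesssim M(\bv\T\bv)\lesssim M(\bv\T\bG\bv).
\]
Hence $(\Lambda+\tau M)/(1+\tau)\in\cL_r$ for some $0\le\tau\lesssim\eta$. Since $F^{(r)}\ge0$, we get $F^{(r)}\le\Lambda(c)+\tau M(c)$.
\end{proof}

Part (a) makes quantitative a known obstruction to finite convergence at a degenerate corner, due to Scheiderer; see \citet[Example~3.3(b)]{Nie}. Lower bounds of this kind go back to \citet{Stengle}.

\begin{proof}[Proof of Proposition~\ref{prop:rates}(a)]
For $0<t<\min(\delta,1/8)$, let $\Lambda$ be the average of the evaluations at the two points
\[
\ba=(2t,-t,\delta-t,0)\quad\text{and}\quad\ba=(-t,2t,\delta-t,0),\qquad\text{each with }c=H(\ba).
\]
At both points, $s=0$ and $H=4-3t^2+t^2/(1+\delta)+O(t^3)$. Thus $\Lambda(c)\le4-t^2$ for small $t$.

Both points then satisfy all constraints other than $g=a_i(1-a_i)\ge0$, $i=1,2$. Such a $g$ is at least $3t/2$ at one point and at least $-9t/8$ at the other. If a polynomial $v$ has the respective values $\alpha$ and $\beta$ there, then
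\[
2\Lambda(gv^2)\ge t\bigl(\tfrac32\alpha^2-\tfrac98\beta^2\bigr)
=6t\bigl(\alpha-\tfrac34\beta\bigr)^2-\tfrac92t(\alpha-\beta)^2 .
\]
The points lie $O(t)$ apart in a fixed bounded set, so $|\alpha-\beta|\lesssim t\|v\|$. Lemma~\ref{lem:repair} gives $F^{(r)}\le4-t^2+B_1^rt^3$ with a constant $B_1\ge2$. For large $r$ we may take $t=B_1^{-r}/2$, which yields $4-F^{(r)}\ge B_1^{-2r}/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}(b)]
Put $m=\lceil r/5\rceil$, and let $r$ be so large that $4m+4\le r$. We show that the moments of $L$ decay quickly, and then use them to build a functional of order $r+1$.

\emph{Decay of moments.} As in Theorem~\ref{th:feas}, $L(a_4^2)=0$. By \eqref{eq:cs}, $L(a_4p)=0$ for $\deg p\le r$. Testing \eqref{eq:pmi} with $\bv=(1,0,0,0,0,Ns,0)$ gives $L(c)\ge8NL(s^2)$ for all $N>0$. So $L(s^2)=0$, and $L(sp)=0$ for $\deg p\le r$. Together with $a_i=a_i(1-a_i)+a_i^2$, this yields
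\begin{equation}\label{eq:small}
0\le L(a_ip^2)\le\delta L(p^2)\qquad(i\le3,\ \ 2\deg p\le r).
\end{equation}
The identity $\delta a_i(\delta-a_i)=a_i(\delta-a_i)^2+(\delta-a_i)a_i^2$ now gives
\[
L(a_i^2p^2)\le\delta L(a_ip^2)\le\delta^2L(p^2)\qquad(2\deg p+2\le r).
\]
By induction and \eqref{eq:cs}, $|L(\mu)|\le\delta^{\deg\mu}$ for all monomials $\mu$ in $a_1,a_2,a_3$ of degree at most $2m+2$.

\emph{The new functional.} For power series $h=\sum_\mu h_\mu\mu$ in $a_1,a_2,a_3$, use the submultiplicative norm $|h|_R=\sum_\mu|h_\mu|R^{\deg\mu}$. The functions
\[
K_{kk}^{\pm1}\ \ (k\le4),\qquad1-a_i\ \ (i\le3),\qquad1-a_1-a_2-a_3,\qquad H,\qquad\overline c-H
\]
are analytic in $(a_1,a_2,a_3,\delta)$ and positive at the origin. We can therefore fix $R\in(0,1)$ such that their square roots have bounded norms, uniformly for small $\delta<R$. Let $T_k$ denote truncation to degree at most $k$, and put $\lambda(h)=L(T_{2m+2}h)$. The decay of moments implies
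\begin{equation}\label{eq:tail}
|\lambda(h)|\le(\delta/R)^m|h|_R\lesssim\delta^m|h|_R\qquad\text{whenever }T_mh=0.
\end{equation}
For polynomials $P(\ba,c)$ of degree at most $2r+2$, define
\[
\Lambda(P)=\lambda\bigl(P(a_1,a_2,a_3,0,H)\bigr).
\]

\emph{Almost admissibility.} Let $\deg\bv\le r+1$. The substitution $a_4=0$, $c=H$ turns $\bv\T\bG\bv$ into a sum of at most five terms of the forms $w^2$, $a_iw^2$ and $sww'$, where $|w|_R,|w'|_R\lesssim\|\bv\|$. For scalar $\bG$, this follows by taking the square roots above. For the matrix in \eqref{eq:pmi} and $\bv=(v_0,\dots,v_6)$, the result of the substitution is
\[
\sum_{k=1}^4K_{kk}\bigl(v_k-v_0f_k/K_{kk}\bigr)^2-8sv_0v_5 .
\]
Replace each $w,w'$ by $T_mw,T_mw'$. By \eqref{eq:tail}, this changes the value of $\lambda$ by $\lesssim\delta^m\|\bv\|^2$. The new terms are polynomials of degree at most $2m+1$. On them, $\lambda$ equals $L$ and is non-negative, by \eqref{eq:L}, \eqref{eq:small} and $L(sp)=0$. Lemma~\ref{lem:repair} at order $r+1$ thus gives
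\[
F^{(r+1)}-\Lambda(c)\lesssim\delta^m.
\]

\emph{The objective.} Test \eqref{eq:pmi} with $\bv=(1,u_1,\dots,u_4,0,0)$, where $u_k=T_m(f_k/K_{kk})$. Then
\[
F^{(r)}=L(c)\ge L\Bigl(\sum_{k=1}^4\bigl(2f_ku_k-K_{kk}u_k^2\bigr)\Bigr)
=\Lambda(c)-\lambda\Bigl(\sum_{k=1}^4K_{kk}\bigl(u_k-f_k/K_{kk}\bigr)^2\Bigr).
\]
By \eqref{eq:tail}, $\Lambda(c)-F^{(r)}\lesssim\delta^m$. Adding the two estimates gives $F^{(r+1)}-F^{(r)}\lesssim\delta^m\le\delta^{r/5}$.
\end{proof}

\end{document}
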